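# Sharp Horizon-Free Bounds for the g-Formula under a Proportion of Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In longitudinal studies, the g-formula identifies the mean outcome under a treatment regime when every decision is unconfounded given the recorded past. We ask how wrong it can be when this fails, arbitrarily and at all times, for an unknown proportion $\epsilon$ of the units. No restriction is placed on who those units are. Suppose the inverse probability weights are at most $C$, and let $\eta=\min(C\epsilon,1)$. We show that the worst-case bias for the mean among the unconfounded units, over any number of time points, is exactly $\eta+\frac{\eta}{4}\log\frac1\eta$. We also find the exact range of the population mean given $C$, $\epsilon$ and the value of the g-formula. For deterministic regimes the logarithm disappears, and the worst-case bias is the share of the total weight carried by the most heavily weighted proportion $\epsilon$ of the units. For general regimes we determine it, up to a universal constant, for every distribution of the weights. Finally, we show that without modeling assumptions no confidence interval can improve on the bounds over long horizons, even when the outcome is independent of all treatments and covariates.

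## 1 Introduction

When treatment is randomized at each of $T$ visits, the mean outcome under a new regime can be computed from the g-formula (Robins, 1986). Applying the same formula to observational data requires that all $T$ decisions be unconfounded, for every unit. This cannot be checked, so one would like to know how large a violation is needed to overturn a conclusion. The question goes back to Cornfield et al. (1959).

Most answers for time-varying treatments limit the strength of confounding at each visit, through a bias function (Brumback et al., 2004) or through bounds on the treatment probabilities (Namkoong et al., 2020; Bonvini et al., 2022; Tan, 2023). Such allowances compound. Namkoong et al. (2020) show that their impact can be exponential in $T$, and for this reason they confine confounding to a single decision.

Bonvini and Kennedy (2022), extending an idea of Rosenbaum (1987), instead limit the proportion $\epsilon$ of confounded units. They derive bounds for one binary treatment, assuming that membership in the confounded group is conditionally independent of the outcome. They leave open both the removal of that assumption and the extension to time-varying or continuous exposures. Bonvini et al. (2022) study a version for marginal structural models in which the strength of confounding within the group is also limited. Duarte (2026) removes the independence assumption in discrete models by polynomial programming, with a closed form for one binary treatment and a binary outcome. These programs grow at least exponentially with $T$. Contamination has also been studied in offline reinforcement learning, under Markov and linearity assumptions (Zhang et al., 2022).

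Two standard arguments do apply to a general longitudinal study with weights bounded by $C$. Summing errors over time, as in the simulation lemma (Kearns and Singh, 2002), bounds the bias by $(T+1)C\epsilon$. The Hellinger inequalities of Bar-Yossef et al. (2004) remove the dependence on $T$, but give only the order $\sqrt{C\epsilon}$.

In this paper, we find the exact worst case. Our results allow any number of visits, discrete or continuous treatments and covariates, and an unrestricted confounded group. They show that the length of a study matters only through its weights, apart from a logarithmic factor that arises for stochastic regimes and never for deterministic ones.

The main proof uses the method of Burkholder (1984), in which a sharp martingale inequality is reduced to finding a function with suitable concavity properties. Logarithmic inequalities are classical for additive martingale transforms (Osękowski, 2012). Our problem is multiplicative and weighted, and to our knowledge the function that solves it is new. The two kinds of moves in the proof form a bimartingale in the sense of Aumann and Hart (1986), and the extremal studies resemble the many-round protocols of Braverman et al. (2013).

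### 1.1 Motivation

Consider a registry in which a drug is reviewed every week. Most patients are managed by a protocol that uses only recorded laboratory values. A few are managed by specialists who also use information that is never recorded, and the registry does not say which patients these are. They are likely to have unusual treatments and unusual outcomes, so it would be hard to argue that membership in this group is independent of either. It may be much easier to argue that the group is small.

If the target were an ordinary mean, deleting a proportion $\epsilon$ of the units would move it by at most $\epsilon$ times the range of the outcome (Horowitz and Manski, 1995). The g-formula is built from $T+1$ conditional distributions, and each deleted patient affects all of them. Writing it as a weighted mean does not remove the difficulty, because deletion changes the weights too. We need to know how many times the same small group can distort the answer.

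## 2 The Sensitivity Model

We observe iid copies of $O=(X_1,A_1,\dots,X_T,A_T,Y)\sim\mathbb P$. The covariates $X_t$ and treatments $A_t$ take values in standard Borel spaces, and $Y\in[0,1]$. Let $H_t=(X_1,A_1,\dots,X_t)$ and $H_{T+1}=O$, and let $\pi_t(\cdot\mid H_t)$ be the conditional law of $A_t$.

A regime $g$ draws the treatment at time $t$ from a kernel $g_t(\cdot\mid H_t)$. It is *deterministic* if these kernels are point masses, which may depend on the history. We write $Y^g$ for the potential outcome under $g$. The weight and the g-formula are

$$
W=\prod_{t=1}^T\frac{dg_t(\cdot\mid H_t)}{d\pi_t(\cdot\mid H_t)}(A_t),\qquad \theta=\theta(\mathbb P)=\mathbb E(WY).
$$

Following Bonvini and Kennedy (2022), a latent indicator $S$ with $\mathbb P(S=0)=\epsilon\in(0,1)$ separates the confounded units ($S=0$) from the rest. Let $\mathbb P_1$ be the law of $O$ given $S=1$.

**Assumption 1 (Consistency and partial ignorability).** The observed covariates and outcome equal their potential values under the treatments received. Given $S=1$, the treatments are sequentially ignorable.

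**Assumption 2 (Positivity).** Under both $\mathbb P$ and $\mathbb P_1$, the kernel $g_t$ is absolutely continuous with respect to the conditional law of $A_t$, at almost every history that the regime can reach.

The targets are

$$
\psi=\mathbb E(Y^g)\qquad\text{and}\qquad\psi_1=\mathbb E(Y^g\mid S=1).
$$

The second is analogous to a mean among compliers, and $|\psi-\psi_1|\le\epsilon$. Our bounds use ignorability only through the g-formula identity $\psi_1=\theta(\mathbb P_1)$ (Robins, 1986). For continuous treatments we take this identity as part of Assumption 1. By a *study* we mean a horizon, a regime and a counterfactual law satisfying both assumptions.

The first lemma isolates the effect of the confounded group.

**Lemma 1.** *Let*

$$
M=\prod_{t=1}^{T+1}\frac{\mathbb P(S=1\mid H_t)}{\mathbb P(S=1\mid H_{t-1},A_{t-1})},
$$

*where the first denominator is $1-\epsilon$ and $0/0=1$. Then $\psi_1=\mathbb E(WMY)$ and $\mathbb E(WM)=\mathbb E(W)=1$.*

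Proofs are given in the appendices. Each new variable updates the probability that a unit is unconfounded. The factor $M$ keeps the updates due to covariates and the outcome, and omits those due to treatments. The product of all the updates telescopes and is at most $1/(1-\epsilon)$, but $M$ obeys no such bound.

For $\eta\in(0,1]$, define

$$
D_\eta(k)=\begin{cases}
k\eta\left[1-\frac14\log\{1-k(1-\eta)\}\right], & 0\le k\le \frac{2}{2-\eta},\\[4pt]
k-1+k\eta\left\{\frac12-\frac14\log(k-1)\right\}, & \frac2{2-\eta}\le k\le2,
\end{cases}
$$

and

$$
f_\eta(p)=\max_{0\le k\le2}\{kp-D_\eta(k)\},\qquad b(\eta)=D_\eta(1)=\eta+\frac\eta4\log\frac1\eta .
$$

**Theorem 1 (Bounds with bounded weights).** *Suppose that Assumptions 1 and 2 hold and that $W\le C$. Let $\eta=\min(C\epsilon,1)$. Then, for every $T$,*

$$
f_\eta(\theta)\le\psi_1\le1-f_\eta(1-\theta),\tag{1}
$$

$$
(1-\epsilon)f_\eta(\theta)\le\psi\le1-(1-\epsilon)f_\eta(1-\theta).\tag{2}
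$$

*For every $C\ge1$ and $\epsilon,\theta\in(0,1)$, each value strictly inside either interval is attained by a study with finite-valued variables and a binary outcome. Moreover, over all studies with the given $C$ and $\epsilon$,*

$$
\sup|\psi_1-\theta|=\eta+\frac\eta4\log\frac1\eta .\tag{3}
$$

The bounds need only the result of the primary analysis, a bound on its weights, and a one-dimensional maximization. They are sharp given $(\theta,C,\epsilon)$. They need not equal the identified set at a particular $\mathbb P$, a distinction we return to in Theorems 2 and 3.

The largest weight is a crude summary, and the weights may be unbounded. Let $\omega$ be the nonincreasing function on $(0,1)$ such that $W$ has the law of $\omega(U)$ for $U$ uniform. Put

$$
\Lambda(\epsilon)=\int_0^\epsilon\omega(p)\,dp,\qquad \Xi(\epsilon)=\epsilon\int_\epsilon^1\frac{\omega(p)}{p}\,dp .
$$

Thus $\Lambda(\epsilon)$ is the share of the total weight held by the most heavily weighted proportion $\epsilon$ of the units.

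**Theorem 2 (Bounds with arbitrary weights).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $g$ is deterministic, then $|\psi_1-\theta|\le\Lambda(\epsilon)$ and $|\psi-\theta|\le\Lambda(\epsilon)$. For every weight distribution that a deterministic regime can have, the supremum of $|\psi_1-\theta|$ over such studies is $\Lambda(\epsilon)$, already when $T=1$.*

*(b) Let $g$ be deterministic. Fix any $\mathbb P$ with $Y$ binary and $\delta\le\mathbb E(Y\mid H_T,A_T)\le1-\delta$. The set of values of $\psi_1$ compatible with $\mathbb P$ has diameter between $\delta\Lambda(\epsilon)$ and $2\Lambda(\epsilon)$.*

*(c) Fix any distribution on $[0,\infty)$ with mean one. Over all studies whose weight has this distribution,*

$$
\frac{\Lambda(\epsilon)+\Xi(\epsilon)}{42}\le\sup|\psi_1-\theta|\le1.6\,\Lambda(\epsilon)+\frac14\,\Xi(\epsilon).
$$

By part (a), the worst case for a deterministic regime followed over a thousand visits is the same as for a single treatment with the same weights. By part (b), this simple bound has the right order at every observed distribution with a nondegenerate binary outcome. Part (c) identifies $\Xi(\epsilon)$ as the additional cost of allowing stochastic regimes.

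*Remark 1.* For a fixed horizon $T$ and $W\le C$, the supremum of $|\psi_1-\theta|$ lies between universal constant multiples of $\eta\min\{T,\log(e/\eta)\}$. So the worst-case bias accumulates linearly for about $\log(1/\eta)$ visits and then levels off. This and Remark 2 are proved in Appendix E.

*Remark 2.* The result extends to perturbations other than confounding. Suppose $\mathbb P$ and $\mathbb P'$ are mutually absolutely continuous and at total variation distance $d$, and that $W\le C$ under $\mathbb P$. Then, for every $T$,

$$
|\theta(\mathbb P')-\theta(\mathbb P)|\le C\left\{3d+\tfrac12 d\log(1/d)\right\}.
$$

By (3), the order $d\log(1/d)$ cannot be improved.

*Remark 3.* For some regimes the weights themselves grow exponentially with $T$. Our bounds then deteriorate, and Theorem 2(b) shows that the identified set does too.

### 2.1 One-number Summary of Robustness

Suppose that $\theta$ differs from a benchmark by $\Delta$. By (3), $\psi_1$ can equal the benchmark only if

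$$
\epsilon\ge\epsilon_0=b^{-1}(\Delta)/C .
$$

This is a Cornfield-type condition that does not involve the number of visits, and no larger threshold depending only on $(\Delta,C)$ is valid. For a deterministic regime, the threshold is the smallest solution of $\Lambda(\epsilon)=\Delta$, and it applies to $\psi$ as well.

The bounds hold simultaneously for all regimes satisfying positivity. A contrast between two regimes can therefore be bounded by subtracting endpoints, although we do not claim that this is sharp.

## 3 Estimation & Inference

### 3.1 Estimators and Confidence Bands

Let $[\hat\theta_l,\hat\theta_u]\subseteq[0,1]$ be any confidence interval for $\theta$, for example one based on a doubly robust estimator (Bang and Robins, 2005). The function $f_\eta$ is nondecreasing. Hence, whenever this interval covers $\theta$, the band

$$
\left[(1-\epsilon)f_\eta(\hat\theta_l),\ 1-(1-\epsilon)f_\eta(1-\hat\theta_u)\right]
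$$

covers the interval (2) for all $\epsilon$ at once. Given $C$, uniform inference requires no further nuisance function and no margin condition.

For Theorem 2, sort the estimated weights $\hat W_i$ to obtain $\hat\omega$ and substitute it into $\Lambda$ and $\Xi$. Let $F$ be the distribution function of $W$ and $F_n$ its empirical version. Both estimation errors are bounded, uniformly in $\epsilon$, by

$$
\int_0^1|\hat\omega-\omega|\le\frac1n\sum_{i=1}^n|\hat W_i-W_i|+\int_0^\infty|F_n-F| .
$$

This is the triangle inequality for the Wasserstein distance. The last term has expectation at most $n^{-1/2}\int_0^\infty\sqrt{1-F}$. The error in the weights enters at first order.

### 3.2 Limits of Assumption-Free Inference

One might hope to improve on Theorem 1 by estimating the identified set at the actual $\mathbb P$. The next result shows that this requires assumptions on the outcome regression, even when the rest of the distribution is known.

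Let $\mathcal P_T$ consist of the laws under which $X_1,A_1,\dots,X_T,A_T$ are iid uniform on $(0,1)$ and $Y$ is binary. Let $g$ draw $A_1$ uniformly from $(0,1/C)$ and all later treatments uniformly from $(0,1)$, so that $W\le C$. Let $\mathbb P^\circ\in\mathcal P_T$ be the law under which $Y\sim\mathrm{Bern}(p)$ is independent of everything else.

**Theorem 3.** *Fix $C\ge1$ and $\epsilon,p\in(0,1)$, and let $x$ lie strictly inside the interval (2) at $\theta=p$. There is a $T_0$ such that the following holds for all $T\ge T_0$ and all sample sizes $n$. Any confidence set that covers $\psi$ with probability at least $1-\alpha$, in every study with observed law in $\mathcal P_T$, contains $x$ with probability at least $1-\alpha$ under $\mathbb P^\circ$.*

*In contrast, every value of $\psi$ compatible with $\mathbb P^\circ$ lies within $4\eta$ of $p$, while the interval (2) has length $\{1+o(1)\}\frac\eta2\log\frac1\eta$ as $\eta\to0$.*

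Thus the logarithm affects inference even at a distribution whose identified set is free of it. The proof hides an extremal study in the fine structure of the regression function, a device familiar from Robins and Ritov (1997) and Barber (2020).

## 4 Illustrations

### 4.1 A Study in Which the Bias Accumulates

Take $R$ rounds, numbered $i=0,\dots,R-1$, with $4^{-R}>\epsilon$. All units start out active. In each round, an active unit receives a covariate and then a treatment, both fair coins, and it exits at its first tail. The confounded units are a random subset, of total mass $\epsilon$, of those who never exit. Let $g=\pi$, so that $W=1$, and let $Y$ indicate exit on a treatment coin.

At the start of round $i$, a proportion $u=4^i\epsilon$ of the active units is confounded. A head on the covariate doubles this proportion, so it multiplies $M$ by

$$
\frac{1-2u}{1-u}\le1-u .
$$

The units that exit on the next treatment coin have mass $4^{-i}/4$, and they satisfy $1-M\ge4^i\epsilon$. Each round therefore contributes at least $\epsilon/4$ to $\mathbb E\{(1-M)Y\}$, and

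$$
\theta-\psi_1\ge R\epsilon/4.\tag{4}
$$

The same confounded units do damage in every round, by becoming concentrated in a smaller and smaller stratum. This can continue only until they fill the stratum, which explains the logarithm.

### 4.2 Numerical Comparison

Consider weekly decisions on whether to start a drug, over one year. Suppose that along every covariate history, the product of the weekly probabilities of not starting is at least $1/4$. Then $W\le4$ for the deterministic regime "never start." The same holds for any stochastic regime that multiplies the weekly probability of starting by a factor in $(0,1)$. The table evaluates the bounds on $|\psi_1-\theta|$ for $C=4$ and $T=52$.

| $\epsilon$ | 0.025% | 0.25% | 1.25% | 2.5% |
|---|---|---|---|---|
| Summing over time, $\min\{(T+1)\eta,1\}$ | 0.053 | 0.530 | 1 | 1 |
| Hellinger order, $\sqrt\eta$ (constant omitted) | 0.032 | 0.100 | 0.224 | 0.316 |
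| Any regime, $b(\eta)$ | 0.003 | 0.022 | 0.087 | 0.158 |
| Deterministic regime, $\eta$ | 0.001 | 0.010 | 0.050 | 0.100 |

For $\Delta=0.1$, summing over time certifies robustness up to $\epsilon=0.047\%$. Our thresholds are $1.46\%$ for the stochastic regimes and $2.5\%$ for the deterministic one. They would be the same with daily decisions.

## 5 Discussion

We have determined how far an arbitrary confounded subgroup can move the g-formula. The answer is exact for bounded weights and for deterministic regimes, and it is correct up to a universal constant for every distribution of the weights. In each case the bounds use only quantities that a standard longitudinal analysis already produces.

Some problems remain. We have not computed the identified set at a given longitudinal $\mathbb P$, and Theorem 3 shows that estimating it would call for further assumptions. Exact bounds for a contrast between two regimes would require following two weights at once. It would also be useful to have an estimator of $\Lambda(\epsilon)$ whose bias is of second order in the nuisance errors.

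## Appendix A: Proof of Lemma 1

Let $\mathcal F_j$ be generated by the first $j$ coordinates of $O$, for $j=0,\dots,2T+1$. Odd steps are *covariate steps*, including the step that reveals $Y$. Even steps are *treatment steps*. Put $s_j=\mathbb P(S=1\mid\mathcal F_j)$ and $u_j=1-s_j$, and let $W_j$ and $M_j$ be the partial products of $W$ and $M$ through step $j$. All four processes are martingales. The process $W_j$ moves only at treatment steps, and $M_j$ moves only at covariate steps. Once $s_j$ reaches zero it stays there, so $s_j>0$ implies $M_j>0$.

On $\mathcal F_j$, the law $\mathbb P_1$ has density $s_j/s_0$ with respect to $\mathbb P$. Its conditional law for the $j$th coordinate therefore has density $s_j/s_{j-1}$ with respect to that of $\mathbb P$. The convention $0/0=1$ selects a version on a $\mathbb P_1$-null set, and by Assumption 2 this choice does not affect $\theta(\mathbb P_1)$. Combining the covariate kernels of $\mathbb P_1$ with the treatment kernels $g_t$ gives a probability law with density $WM$ with respect to $\mathbb P$. The mean of $Y$ under this law is $\theta(\mathbb P_1)=\psi_1$. $\square$

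We record two facts for constructing examples.

**Extension.** Every joint law of $(O,S)$ satisfying Assumption 2 comes from a study. Given $S=1$, generate $O$ by structural equations with independent errors. Given $S=0$, draw $O$ from its conditional law and let all potential covariates equal the observed ones. For these units, let the outcome under every treatment sequence other than the observed one be a Bernoulli variable with a mean of our choice.

**Thinning.** It suffices to construct examples with $\mathbb P(S=0)\le\epsilon$. Relabeling a completely random subset of the unconfounded units as confounded gives equality, and it changes none of $\mathbb P$, $\mathbb P_1$, $\psi_1$ and $\psi$.

## Appendix B: Proof of Theorem 1

### B.1 An Auxiliary Function

For $u\in[0,1]$ and $m\ge0$, define

$$
\beta(u,m)=\begin{cases}
1-m+um, & m\le\frac12 & \text{(I)}\\[3pt]
1-m+u\left(\frac12+\frac14\log\frac m{1-m}\right), & \frac12\le m\le1-\frac u2 & \text{(II)}\\[3pt]
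u\left(1+\frac14\log\frac{m}{m-1+u}\right), & m\ge1-\frac u2 & \text{(III)}
\end{cases}
$$

with $\beta(0,1)=0$. The function is continuous and satisfies $\beta(0,m)=(1-m)_+$ and $\beta(1,m)=1$. Substitution gives $D_\eta(k)=k\beta(\eta,1/k)$ for $0<k\le2$. We use the same identity to define $D_\eta(k)=k-1+\eta$ for $k>2$.

**Lemma 2.** *(i) For each $m$, the function $\beta(\cdot,m)$ is concave and nondecreasing.*

*(ii) For $c\ge1$ and $r>0$, the function $\varphi(m)=\beta(\min\{c(1-rm),1\},m)$ is concave on $[0,1/r]$.*

*Proof.* Write $z=m-1+u$. The gradients $(\beta_u,\beta_m)$ in regions I, II and III are

$$
(m,\ u-1),\qquad
\left(\tfrac12+\tfrac14\log\tfrac m{1-m},\ \tfrac{u}{4m(1-m)}-1\right),\qquad
\left(1+\tfrac14\log\tfrac mz-\tfrac u{4z},\ \tfrac u{4m}-\tfrac u{4z}\right).
$$

The first two agree at $m=1/2$. The last two agree at $u=2(1-m)$, where $z=1-m$. So $\beta$ is $C^1$ on $(0,1)\times(0,\infty)$.

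(i) The function is affine in $u$ in regions I and II. In region III we have $2z\ge u$, and so $\beta_{uu}=-(2z-u)/(4z^2)\le0$. This proves concavity. The left derivative at $u=1$ is $m$ if $m\le1/2$ and $1-1/(4m)$ otherwise. It is nonnegative, so $\beta(\cdot,m)$ is nondecreasing. In particular, $(1-m)_+\le\beta\le1$.

(ii) Put $\rho=cr$ and $v=c-\rho m$. We first compute $\varphi''$ where $0<v<1$, according to the region containing $(v,m)$.

In region I, $\varphi''=-2\rho\le0$.

In region II, using $\rho m=c-v\ge1-v$,

$$
4m^2(1-m)^2\varphi''=-2\rho m(1-m)+v(2m-1)\le v-2(1-m)\le0 .
$$

In region III, let $z=m-1+v=c-1+(1-\rho)m$ and $L=\log(m/z)$. Then $L'=(c-1)/(mz)$ and $L''=-L'(2z-c+1)/(mz)$. Since $2z\ge v$,

$$
4\varphi''=-2\rho L'+vL''=-\frac{(c-1)\{c(2z-v)+v\}}{m^2z^2}\le0 .
$$

As $\beta$ is $C^1$ and continuous up to the boundary, $\varphi$ is concave on the interval where $v\le1$. On the initial interval where $v\ge1$, it equals its maximum value $1$. Hence it is concave on $[0,1/r]$. $\square$

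### B.2 Validity of the Bounds

**Lemma 3.** *Let $W_j$ be any martingale with $W_0=1$ and $0\le W_j\le C$ that moves only at treatment steps. Then, for all $j$ and all $k\ge0$,*

$$
\mathbb E\{W_j(k-M_j)_+\}\le D_\eta(k).
$$

*Proof.* The case $k=0$ is trivial. For $k>0$, put $m_j=M_j/k$ and

$$
\Phi(w,u,m)=w\,\beta(\min\{Cu/w,1\},m),\qquad\Phi(0,u,m)=0 .
$$

We show that $\Phi(W_j,u_j,m_j)$ is a supermartingale.

At a treatment step, $m_j$ is unchanged and $(W_j,u_j)$ has conditional mean $(W_{j-1},u_{j-1})$. By Lemma 2(i), the map $u\mapsto\beta(\min\{Cu,1\},m)$ is concave and bounded on $[0,\infty)$. Its perspective $\Phi(\cdot,\cdot,m)$ is therefore jointly concave, and Jensen's inequality applies.

At a covariate step, $W_j$ is unchanged. If $W_{j-1}=0$ or $s_{j-1}=0$, the value of $\Phi$ does not move. Otherwise $u_j=1-rm_j$, where $r=s_{j-1}/m_{j-1}$ is $\mathcal F_{j-1}$-measurable, and $m_j$ has conditional mean $m_{j-1}$. Jensen's inequality applies by Lemma 2(ii), with $c=C/W_{j-1}\ge1$.

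Since $\Phi(w,u,m)\ge w(1-m)_+$, we obtain

$$
\mathbb E\{W_j(1-m_j)_+\}\le\Phi(1,\epsilon,1/k)=\beta(\eta,1/k).
$$

Multiplying by $k$ completes the proof. $\square$

If $W\le C$, then $W_j=\mathbb E(W\mid\mathcal F_j)\le C$. Lemmas 1 and 3 give

$$
\psi_1=k\theta-\mathbb E\{W(k-M)Y\}\ge k\theta-D_\eta(k).
$$

Maximizing over $k$, and repeating the argument for $1-Y$, proves (1). The choice $k=1$ gives $|\psi_1-\theta|\le b(\eta)$. Finally, (2) follows from $\psi=(1-\epsilon)\psi_1+\epsilon\,\mathbb E(Y^g\mid S=0)$.

### B.3 Sharpness

A *tree* is a finite sequence of finite-valued variables, each labeled as a covariate or a treatment, together with an indicator $S$. We require that $S=1$ have positive probability given all the variables, which ensures positivity under $\mathbb P_1$. By inserting constant variables, we may make the labels alternate and give any two trees the same length.

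For $0\le u<1$ and $m>0$, let $\beta^*(u,m)$ be the supremum of $\mathbb E(1-mM)_+$ over trees with $\mathbb P(S=0)=u$.

**Lemma 4.** $\beta^*=\beta$.

*Proof.* Lemma 3 with $W_j=C=1$ gives $\beta^*\le\beta$. For the converse we use three properties.

1. A tree independent of $S$ shows that $\beta^*(u,m)\ge(1-m)_+$. This settles the case $u=0$.
2. The function $\beta^*(\cdot,m)$ is concave. Indeed, an initial treatment can choose between two trees without changing $M$.
3. An initial covariate can lead, with probability $u/u'$, to a tree with confounded proportion $u'$, and otherwise to a tree with no confounded units. Hence, for $0<u\le u'<1$,

$$
\frac{\beta^*(u,m)}u\ge\frac1{u'}\,\beta^*\!\left(u',\ m\,\frac{1-u'}{1-u}\right).\tag{5}
$$

Letting $u'\uparrow1$ in (5) and using property 1 gives $\beta^*(u,m)\ge u$.

We first treat the boundary between regions II and III. Let $y(u)=\beta^*(u,1-u/2)/u$, so that $y\ge1$. For $u<u'<1$, define $u''$ by

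$$
1-u''=(1-u)\,\frac{2-u'}{2-u}.
$$

Then $u'-u''=(u'-u)/(2-u)$, so $u<u''<u'$. Apply (5) to move from $(u,1-u/2)$ to $(u'',1-u'/2)$. Then apply property 2 to split $u''$ between $u'$ and $0$, where $\beta^*(0,1-u'/2)=u'/2$. This gives

$$
y(u)\ge\frac1{u''}\left\{\frac{u''}{u'}\,u'y(u')+\left(1-\frac{u''}{u'}\right)\frac{u'}2\right\}\ge y(u')+\frac{u'-u}{2u'(2-u)} .
$$

Sum this inequality over a partition of $[u,\bar u]$, let the mesh tend to zero, and then let $\bar u\uparrow1$. We find

$$
y(u)\ge1+\int_u^1\frac{dv}{2v(2-v)}=1+\frac14\log\frac{2-u}u=\frac{\beta(u,1-u/2)}u .
$$

Next suppose $m>1-u/2$. As $u'$ increases, the point on the right of (5) reaches the boundary at some $u'<1$. Along this path the ratio $(1-u)/m$ is constant, and in region III the function $\beta(u,m)/u$ depends only on that ratio. Hence (5) gives $\beta^*\ge\beta$.

In region II with $m>1/2$, the function $\beta$ is affine in $u\in[0,2(1-m)]$. The function $\beta^*$ is concave and dominates it at both endpoints, hence throughout. The same argument applies in region I, using $\beta^*(u,m)\ge u\to1$ at the right endpoint. $\square$

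Fix $u\in(0,1)$. Consider trees with confounded proportion $u$, the regime $g=\pi$, and a binary outcome that is a function of the tree's variables. Revealing such an outcome does not change $M$. Let $K\subseteq[0,1]^2$ be the set of resulting pairs $(\theta,\psi_1)$.

The set $K$ is convex, because an initial coin choosing between two such trees carries no information on $S$. It contains $(0,0)$ and is invariant under $(p,q)\mapsto(1-p,1-q)$. Taking $Y=1(M<k)$, Lemma 4 shows that

$$
\sup_{(p,q)\in K}(kp-q)=D_u(k)\qquad(k>0),\tag{6}
$$

and the supremum is zero for $k\le0$. By convex duality, the lower boundary of the closure of $K$ is $p\mapsto\sup_{k\ge0}\{kp-D_u(k)\}$. This equals $f_u(p)$, since $kp-D_u(k)$ is nonincreasing for $k\ge2$. By symmetry the upper boundary is $1-f_u(1-p)$. A convex set in the plane contains the interior of its closure. So $K$ contains every $(p,q)$ with $0<p<1$ and $f_u(p)<q<1-f_u(1-p)$. This range of $q$ is nonempty, because $D_u(k)>(k-1)_+$ for $k>0$ implies $f_u(p)<p$.

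To obtain a general $C$, begin with a binary treatment that equals one with probability $1/C$, and let the regime set it to one. In that arm, run one of the trees above. In the other arm, let all units be unconfounded. Then $W\in\{0,C\}$, the pair $(\theta,\psi_1)$ is that of the tree, and $\mathbb P(S=0)=u/C$.

If $\eta<1$, take $u=\eta$. If $\eta=1$, every $u<1$ is allowed by thinning. In that case $D_u(k)\ge ku$ gives $f_u(p)=f_u(1-p)=0$ once $u\ge\max(p,1-p)$. This proves the sharpness of (1). Taking $k=1$ in (6), and letting $u\uparrow1$ when $\eta=1$, proves (3).

For (2), insert an independent treatment that is uniform on $N$ values under both $\pi$ and $g$. This changes neither $W$ nor $M$. The regime now reproduces a confounded unit's observed treatments with probability at most $1/N$. By the extension in Appendix A, $\mathbb E(Y^g\mid S=0)$ can be given any value in $[1/N,1-1/N]$. As $N$ is arbitrary, every interior point of (2) is attained. $\square$

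## Appendix C: Proof of Theorem 2

Since $\mathbb E\{W(M-1)\}=0$ and $Y\in[0,1]$, Lemma 1 gives

$$
|\psi_1-\theta|\le\mathbb E\{W(1-M)_+\}.\tag{7}
$$

### C.1 Proof of Part (a)

We charge each confounded unit once, when it leaves the regime or at the end of follow-up. The accounting is related to the redistribution algorithm of Efron (1967). Fix $c>0$ and put

$$
V_j=\min(W_j,c),\qquad m_j=(1-\epsilon)M_j,\qquad Z_j=V_j(s_j-m_j)_+ ,
$$

so that $Z_0=0$. At a covariate step, $s_j$ and $m_j$ are multiplied by the same factor, which has conditional mean one. Hence $\mathbb E(Z_j\mid\mathcal F_{j-1})=Z_{j-1}$.

Consider a treatment step on the event $W_{j-1}>0$. Let $a$ be the conditional probability of following the regime. Let $s'$ and $s''$ be the conditional probabilities of $S=1$ given following and given deviating. Then $a\min(W_{j-1}/a,c)\le V_{j-1}$ and

$$
s'-s_{j-1}=(1-a)(s'-s'')\le(1-a)(1-s'').
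$$

Therefore

$$
\mathbb E(Z_j\mid\mathcal F_{j-1})\le V_{j-1}(s'-m_{j-1})_+\le Z_{j-1}+c(1-a)(1-s'').
$$

The product $(1-a)(1-s'')$ is the conditional probability of being confounded and first deviating at step $j$. With $J=2T+1$, summing over steps gives $\mathbb E(Z_J)\le c\,\mathbb P(S=0,W=0)$.

Next, $W(1-m_J)_+\le(W-c)_++V_Ju_J+Z_J$, and $\mathbb E(V_Ju_J)\le c\,\mathbb P(S=0,W>0)$. It follows that

$$
\theta-(1-\epsilon)\psi_1\le\mathbb E\{W(1-m_J)_+\}\le\inf_{c>0}\{\mathbb E(W-c)_++c\epsilon\}=\Lambda(\epsilon).
$$

Both $\psi$ and $\psi_1$ are at least $(1-\epsilon)\psi_1$. Applying the same argument to $1-Y$ proves the two bounds.

For sharpness, note that a deterministic regime has $W\in\{0\}\cup[1,\infty)$. Let $X_1$ have density $\omega$ on $(0,1)$, let $\mathbb P(A_1=1\mid X_1)=1/\omega(X_1)$, and let the regime set $A_1=1$. The weight then has the required distribution. Let $Y\sim\mathrm{Bern}(1-\gamma)$ when $A_1=1$ and $X_1\le\epsilon$, let $Y=0$ otherwise, and put $S=1-Y$. Positivity holds, $\mathbb P(S=0)\le\epsilon$, $\psi_1=0$ and $\theta=(1-\gamma)\Lambda(\epsilon)$. Let $\gamma\downarrow0$. $\square$

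### C.2 Proof of Part (b)

The upper bound is part (a). For the lower bound, choose a function $\chi$ of $W$ with values in $[0,1]$ such that $\chi=0$ when $W=0$, $\mathbb E\chi\le\epsilon$, and $\mathbb E(W\chi)=\Lambda(\epsilon)$. Write $\mu=\mathbb E(Y\mid H_T,A_T)$ and consider the two mechanisms

$$
\mathbb P(S=0\mid O)=\frac{\delta\chi Y}{\mu}\qquad\text{and}\qquad\mathbb P(S=0\mid O)=\frac{\delta\chi(1-Y)}{1-\mu}.
$$

Both have $u_{2T}=\delta\chi\le1/2$. So both satisfy positivity and $\mathbb P(S=0)\le\epsilon$, and they share $s_j$ and $M_j$ for $j\le2T$. Their outcome regressions given $S=1$ differ by $\delta\chi/s_{2T}$. Their values of $\psi_1$ therefore differ by $\delta\,\mathbb E(W\chi M_{2T}/s_{2T})$.

Every unit that deviates from the regime is unconfounded. Hence $s_j\le s_{j-1}$ at each treatment step on the event $W>0$. Omitting these factors from the telescoping product gives $M_{2T}\ge s_{2T}/s_0\ge s_{2T}$ on that event. The difference is thus at least $\delta\Lambda(\epsilon)$. $\square$

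### C.3 Proof of Part (c)

**Upper bound.** Let $E$ be an event with probability $p\ge\epsilon$, and put $k=1-\epsilon/(4p)$. We have $(1-M)_+\le1-k+(k-M)_+$. Lemma 3 with constant weights gives

$$
\mathbb E\{1_E(1-M)_+\}\le\frac\epsilon4+\epsilon\left(1+\frac14\log\frac{4p}\epsilon\right)\le1.6\,\epsilon+\frac\epsilon4\log\frac p\epsilon .
$$

For $p\le\epsilon$, the left side is at most $p$. In both cases it is at most $\int_0^ph$, where $h(t)=1.6$ for $t\le\epsilon$ and $h(t)=\epsilon/(4t)$ for $t>\epsilon$. Take $E=\{W>x\}$ and integrate over $x>0$. This gives

$$
\mathbb E\{W(1-M)_+\}\le\int_0^1\omega h=1.6\,\Lambda(\epsilon)+\tfrac14\Xi(\epsilon),
$$

and (7) applies.

**Lower bound.** Let $B$ be the supremum in the statement. We use three constructions.

*First construction.* Let $A_1$ be uniform and let $g_1$ have density $\omega$. Let $Y\sim\mathrm{Bern}(1-\gamma)$ when $A_1\le\epsilon$, let $Y=0$ otherwise, and put $S=1-Y$. As in C.1, we get $B\ge\Lambda(\epsilon)$.

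*Second construction.* Suppose a tree has a positive weight $W'$ that is dominated by $\omega(U)$ in convex order. By the theorem of Strassen (1965), there is a coupling with $W\sim\omega(U)$ and $\mathbb E(W\mid W')=W'$. Append $W$ as a last treatment, independent of $S$ given the past, and let the regime have density $W/W'$ at this step. The new study has the required weight distribution and the same $M$. Taking $Y=1(M<1)$ shows that

$$
B\ge\mathbb E\{W'(1-M)_+\}.\tag{8}
$$

The choice $W'=1$ and Lemma 4 give $B\ge b(\epsilon)\ge\frac\epsilon4\log\frac1\epsilon$.

*Third construction.* Let $R$ be the largest integer with $4^{-R}>\epsilon$. Put $v=(\omega-1)_+$, with $v(1)=0$, and $v_i=v(4^{-i})$ for $0\le i<R$. Call $i$ *good* if $v_l\le(3/2)^{l-i}v_i$ for all $i\le l<R$. For any $i$, an index $l\ge i$ maximizing $(2/3)^lv_l$ is good and satisfies $v_i\le(2/3)^{l-i}v_l$. Summing over $i$ gives

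$$
\sum_{i<R}v_i\le3\sum_{i\text{ good}}v_i .\tag{9}
$$

Take the tree of Section 4.1, but label the first coin of round $i$ as a treatment unless $i$ is good. Define a variable $V$ by backward recursion:

- $V=0$ for units that never exit, or that exit in a round that is not good;
- $V=v_i/2$ for units that exit on the second coin of a good round $i$;
- for units that exit on the first coin of a good round, $V$ equals its mean among the units that survive that coin.

By the last rule, $\mathbb E(V\mid\mathcal F_j)$ moves only at treatment steps.

Let $\bar V_i$ be the mean of $V$ among units active at the start of round $i$. Then $\bar V_i\le v_i/4+\bar V_{i+1}/2$ and $\bar V_R=0$. For good $i$ it follows that $\bar V_i\le\frac{v_i}4\sum_{l\ge0}(3/4)^l=v_i$. Thus $V\le v_i$ on all units exiting in round $i$, and these have mass $4^{-i}-4^{-i-1}$. Since $v\ge v_i$ on $(4^{-i-1},4^{-i}]$, the variable $V$ is stochastically dominated by $v(U)$.

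Put $W'=1-\mathbb EV+V$ and $a=\mathbb Ev(U)=\mathbb E\{1-\omega(U)\}_+<1$. Then $W'\ge1-a>0$, and the successive ratios of $\mathbb E(W'\mid\mathcal F_j)$ define a regime with weight $W'$. For $x\ge1$,

$$
\mathbb E(W'-x)_+\le\mathbb E(1+V-x)_+\le\mathbb E\{\omega(U)-x\}_+ .
$$

For $x<1$,

$$
\mathbb E(x-W')_+\le(x-1+a)_+\le\mathbb E\{x-\omega(U)\}_+ .
$$

The two variables have the same mean, so $W'$ is dominated by $\omega(U)$ in convex order.

As in Section 4.1, units exiting on the second coin of a good round $i$ have mass $4^{-i}/4$ and satisfy $1-M\ge4^i\epsilon$. They also have $W'\ge v_i/2$. By (8) and (9),

$$
B\ge\frac\epsilon8\sum_{i\text{ good}}v_i\ge\frac\epsilon{24}\sum_{i<R}v_i .
$$

Finally, use $\omega\le1+v$, $4^{-(R-1)}\le16\epsilon$ and $\epsilon v(\epsilon)\le\Lambda(\epsilon)$ to obtain

$$
\Xi(\epsilon)\le\epsilon\log\frac1\epsilon+\Lambda(\epsilon)\log16+\epsilon\log4\sum_{i<R}v_i\le(4+\log16+24\log4)B\le41B .
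$$

Together with $\Lambda(\epsilon)\le B$, this proves the lower bound. $\square$

## Appendix D: Proof of Theorem 3

**Coverage of $x$.** Write $x=(1-\epsilon)q+\epsilon q_0$, with $q$ strictly inside (1) and $q_0\in(0,1)$. Appendix B.3 provides a finite-valued study with $\theta=p$ and $\psi_1=q$. Its first covariate is constant, its first treatment equals one with probability $1/C$, and its regime agrees with $\pi$ afterwards. In the arm that the regime does not use, let $Y\sim\mathrm{Bern}(p)$. Let $T_0$ be the horizon of this study, and pad it with constants if $T>T_0$.

We embed this study in $\mathcal P_T$. Divide the range of $X_1$ into $N$ equal cells, and fix shifts $\xi_{ij}\in[0,1)$ for each cell $i$ and each $3\le j\le2T$. Let the first treatment of the finite study be $1(A_1\le1/C)$. For a unit in cell $i$, add $\xi_{ij}$ to its $j$th coordinate modulo one. Use the result to generate the $j$th finite variable, by inverting its conditional distribution function given the earlier finite variables. Finally, draw $(Y,S)$ from its conditional law given all the finite variables. Call the resulting observed law $\mathbb P_\xi\in\mathcal P_T$.

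For fixed $\xi$, the shifted coordinates are iid uniform and independent of $(X_1,A_1)$. So $(W,M,Y)$ has the same law as in the finite study, and $\psi_1=q$. The regime reproduces a confounded unit's observed treatments with probability zero. We may therefore arrange that $\mathbb E(Y^g\mid S=0)=q_0$, and then $\psi=x$. The confidence set must contain $x$ with probability at least $1-\alpha$ under every $\mathbb P_\xi$.

Now draw the shifts independently and uniformly. With probability at least $1-n^2/N$, the $n$ sampled units fall in distinct cells. On this event, their shifted coordinates are iid uniform and independent of all observed covariates and treatments. Both arms have outcome mean $p$, so the outcomes are iid $\mathrm{Bern}(p)$ and independent of those variables. The average of $\mathbb P_\xi^n$ is thus within total variation distance $n^2/N$ of $(\mathbb P^\circ)^n$. Letting $N\to\infty$ proves the first claim.

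**The identified set.** Under $\mathbb P^\circ$, we have $|\mathbb E(Y\mid\mathcal F_{2T},S=1)-p|\le u_{2T}$. Hence

$$
|\psi_1-p|\le\mathbb E(WM_{2T}u_{2T})\le2\,\mathbb E(Wu_{2T})+\mathbb E\{W(M_{2T}-2)_+\}.
$$

The first term is at most $2\eta$. The second equals $\mathbb E\{W(2-M_{2T})_+\}-1$, which is at most $D_\eta(2)-1=\eta$ by Lemma 3. So $|\psi-p|\le3\eta+\epsilon\le4\eta$.

**The length of (2).** We have $p-f_\eta(p)=\min_k\{D_\eta(k)-(k-1)p\}\le b(\eta)$. If $|k-1|\ge\eta\log^2\eta$, the expression in braces is at least $\min(p,1-p)\,\eta\log^2\eta$, because $D_\eta(k)\ge(k-1)_+$. Otherwise it is at least $D_\eta(k)-(k-1)_+$, and both formulas for $D_\eta$ show that this is at least $\{1-o(1)\}\frac\eta4\log\frac1\eta$. Thus $p-f_\eta(p)\sim\frac\eta4\log\frac1\eta$. The same holds for $1-p$. Since $\epsilon\le\eta$, the stated length follows. $\square$

## Appendix E: Proofs of Remarks 1 and 2

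Both proofs use the inequality $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$.

**Remark 1.** Each factor of $M$ satisfies $s_j/s_{j-1}\ge s_j$. So (7) gives

$$
|\psi_1-\theta|\le C\sum_{j\text{ odd}}\mathbb E(u_j)=(T+1)C\epsilon .
$$

Together with (3), this proves the upper bound. For the lower bound, Theorem 2(a) with $W\in\{0,C\}$ shows that the supremum is at least $\eta$. If $\eta<1$, run the study of Section 4.1, with confounded proportion $\eta$, inside an arm of probability $1/C$ as in Appendix B.3. By (4), the supremum is at least $R\eta/4$ for every $R\le T-1$ with $4^{-R}>\eta$. These two lower bounds give the stated order.

**Remark 2.** The law $(\mathbb P\wedge\mathbb P')/(1-d)$ is obtained from each of $\mathbb P$ and $\mathbb P'$ by deleting a proportion $d$. Let $M$ and $M'$ be the two corresponding factors from Lemma 1. Then $M/M'$ is the product of the likelihood ratios of $\mathbb P'$ to $\mathbb P$ over the covariate steps. As in (7),

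$$
|\theta(\mathbb P')-\theta(\mathbb P)|\le C\,\mathbb E_{\mathbb P}(1-M/M')_+\le C\,\mathbb E_{\mathbb P}(1-M)_++C\,\mathbb E_{\mathbb P}(1-1/M')_+ .
$$

By Lemma 3 with constant weights, $\mathbb E_{\mathbb P}(1-M)_+\le b(d)$. The function $(1-1/M')_+$ lies in $[0,1]$ and is at most $(M'-1)_+$. Its mean under $\mathbb P$ is therefore at most

$$
d+\mathbb E_{\mathbb P'}(M'-1)_+=d+\mathbb E_{\mathbb P'}(1-M')_+\le d+b(d).
$$

The total is $C\{d+2b(d)\}$, which is the stated bound. $\square$
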